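# Lock-Free Linear Probing without Tentative Copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a concurrent linear-probing hash table reuses tombstones, two insertions of the same key may choose different cells. Attiya, Oshman and Schiller recently handled this race by writing tagged, tentative copies of the key and eliminating the duplicates afterwards. We ask whether tentative copies are necessary, and show that the answer depends on the synchronization primitive.

With reads and properly paired LL/SC, they are not. We give a lock-free table in which every cell holds an untagged key or one of five blank symbols, no key is ever stored twice, and a stalled process never makes a cell unusable. Lookups only read, and both lookups and deletes are wait-free. For fully random hashing, we bound the step complexity in terms of the contention and the number of distinct keys ever inserted, allowing concurrent insertions of the same key. If running time is ignored, the minimum number of blank symbols for such a table is exactly three.

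With CAS, or any other single-cell read-modify-write primitive, no such table has a constant number of symbols. We consider tables that have no auxiliary memory, keep their keys explicitly in cells, and do not disturb the cells of idle keys. If such a table has $b$ metadata bits per cell and loses at most $d$ cells of capacity to its $n$ processes, where $d$ is below roughly a tenth of the table size, then $2^b(d+1)^2=\Omega(n)$.

## 1 Introduction

A *linear-probing* hash table is an array of $m$ cells in which a key $v$ goes into the first available cell at or after its hash location $h(v)$. A deleted key is replaced by a *tombstone*, which searches skip and later insertions may overwrite. In the sequential setting, a cell therefore holds a key or one of two reserved symbols.

Reusing tombstones is much harder under concurrency. Suppose that process $p$ is about to write $v$ into a free cell. A deletion frees an earlier cell, and process $q$ inserts $v$ there. When $p$ resumes, the table contains $v$ twice.

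Purcell and Harris [16] and Attiya, Oshman and Schiller [5] let this happen and then repair it. An insertion writes a *tentative copy* of its key, and a protocol decides which copy survives. The table of [5] does this with only two tag bits per cell, using *properly paired* LL/SC, in which a process holds one reservation at a time. Tentative copies still have a price there. Every key carries a tag, lookups sometimes write, and a stalled insertion keeps its cell indefinitely. The running time is analyzed only when insertions of the same key do not overlap.

We ask whether this price is inherent: *can a lock-free table reuse tombstones while storing, at every instant, exactly the keys of the dictionary?* We call such a table *exact*. We say that a table has *leak at most $d$* if an insertion running alone is refused only when the dictionary has at least $m-d$ keys. It is *leak-free* if this holds with $d=0$.

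Let $U$ be the number of possible keys and $n$ the number of processes. Our first result answers the question positively.

**Theorem 1.** *There is a linearizable, lock-free, exact and leak-free linear-probing hash table that uses reads and properly paired LL/SC. Its shared memory consists of $m$ cells, each holding an untagged key or one of five blank symbols. Lookups only read, and lookups and deletes are wait-free.*

Thus $w$-bit keys fit in $w$-bit cells once five values are reserved. The table also places keys as some sequential execution would, so we can analyze it under arbitrary schedules.

**Theorem 2.** *Fix $x>1$ and a batch of operations, of any size, whose inserts involve at most $(1-1/x)m$ distinct keys. Let $h$ be fully random, and let the scheduler know $h$. In the table of Theorem 1, no insert aborts, and each lookup or delete takes $O(x^2)$ expected steps. If at most $\kappa$ inserts are pending at once, at most $c$ of them on any one key, then the expected amortized step complexity of an insert is $O(\min\{\kappa x^2,\,cx^4\})$.*

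The bound in [5] is $O(x^2+c)$ amortized, with $c$ counting operations of all kinds on a key. It assumes at most $(1-1/x)m$ insert *operations* and no overlapping inserts of the same key. At constant load, Theorem 2 gives the same order without these two assumptions. At loads near 1, its bound for contended inserts has a worse dependence on $x$.

**The role of the primitive.** Our second main result is that LL/SC cannot be replaced by CAS. It applies to *in-place* tables (Section 6.1). These have no auxiliary shared memory, keep their keys explicitly in cells, let only insert($v$) put $v$ in a cell, and leave the cells of idle keys alone. They may use tags, duplicates, helping and any probing order. The tables of [5] are in-place.

**Theorem 3.** *Consider a linearizable, obstruction-free, in-place table built from single-cell read-modify-write primitives. Suppose that a cell has at most $s$ values that hold no key, and at most $t$ values that hold any given key. If the leak is at most $d$, $m\ge 10(d+1)$ and $U\ge 2m$, then*
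$$n\le 110(d+1)\bigl(s+20(d+1)t\bigr).$$

If a cell consists of a key field and $b$ metadata bits, then $s,t\le 2^b$. A leak-free in-place table from CAS therefore needs $b\ge\log n-O(1)$, and one with $b=O(1)$ leaks $\Omega(\min\{\sqrt n,m\})$ cells for large $n$ and $m$. With LL/SC, neither tags nor leak are needed. For $d=0$, the bound $s+t=\Omega(n)$ is tight for obstruction-free tables (Proposition 14).

Finally, we determine how close one can come to the sequential layout.

**Theorem 4.** *With reads and properly paired LL/SC, there is an exact, leak-free, lock-free linear-probing table with three blank symbols. If $n,m\ge 3$ and $U\ge m^2$, there is none with two, even if obstruction-freedom suffices.*

We claim no running-time bound for the three-symbol table.

## 2 Additional Discussion of Related Work

Table 1 compares concurrent open-addressing tables. The cell sizes of earlier work are those reported in [5].

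| | Primitive | Bits per cell | Reuses cells? | A key may be in two cells? |
|---|---|---|---|---|
| [16] | CAS | unbounded | yes | yes |
| [9, 13] | CAS | $\lceil\log(U+2)\rceil$ | no | no |
| [17] | CAS | $\lceil\log(U+1)\rceil$ | yes, in phases | yes |
| [4] | LL/SC, several reservations | $2\lceil\log(U+1)\rceil+2$ | yes | yes |
| [5] | properly paired LL/SC | $\lceil\log(U+1)\rceil+2$ | yes | yes |
| [5] | CAS | $\lceil\log(U+1)\rceil+\lceil\log n\rceil+2$ | yes | yes |
| **Theorem 1** | properly paired LL/SC | $\lceil\log(U+5)\rceil$ | **yes** | **no** |

*Table 1: Concurrent open addressing, excluding resizing.*

The earlier tag-free tables either do not reuse a tombstone for a different key [9, 13] or forbid inserts and deletes to overlap [17].

From [5] we take two ideas: reading other cells between an LL and its SC, and scanning backwards. Updating one word after validating several others is the pattern of the obstruction-free $k$-compare-single-swap of Luchangco, Moir and Shavit [12]. Our repeated scan is a form of double collect [1]. The new ingredient is a lock-free validation protocol that uses constantly many symbols, all of them in *vacant* cells.

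The closest lower bound we know is that of Aksenov, Koval, Kuznetsov and Paramonov [3] for bounded queues. They obtain constant memory overhead with LL/SC, and prove that CAS requires overhead $\Omega(n)$ when values and metadata occupy separate locations. They also use versioned null values, an earlier instance of keeping synchronization data in vacant cells. Aghazadeh and Woelfel [2] prove time–space tradeoffs for implementing LL/SC from bounded CAS objects. Jafarizadeh [11] determines how many buffers paused writers cost when records are published by CAS.

These bounds concern other objects, and a dictionary need not detect ABAs, so they do not give Theorem 3. Its proof is a covering argument, a technique that goes back to Burns and Lynch [8]. General simulations of LL/SC avoid the lower bound by adding $n$ bits to a cell [10, 15] or by using auxiliary memory [6, 7].

## 3 Preliminaries

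We work in the asynchronous shared-memory model of [5]. There are $n$ deterministic processes, and each step accesses one cell. An operation runs *solo* if no other process takes a step between its invocation and its response.

LL returns the value of a cell and *reserves* it. A subsequent SC writes to that cell and returns *true* if the cell has not been written since the LL. Otherwise it returns *false* and has no effect. *Properly paired* means that a process performs only reads between an SC and its matching LL. A reservation may be abandoned without an SC, as happens in the scans of [5].

A *read-modify-write* primitive is one whose effect and response depend only on its arguments and the current value of the accessed cell. Examples are read, write, CAS, swap and fetch-and-add.

An implementation is *linearizable* if, in every execution, the completed operations and some of the pending ones can be ordered consistently with real time and with the sequential specification. It is *lock-free* if infinitely many operations return in every infinite execution. It is *obstruction-free* if an operation returns whenever its process runs alone for long enough. An operation is *wait-free* if it returns after finitely many of its own steps.

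In a *dictionary*, lookup($v$) and delete($v$) return whether $v$ was present, and insert($v$) returns whether it was absent. An insert may instead return ABORT, leaving the dictionary unchanged. A table has *leak at most $d$* if every finite execution has a linearization in which each solo insert that aborts sees at least $m-d$ keys.

Cell indices are taken modulo $m$. The *probe sequence* of $v$ is $h(v),h(v)+1,\dots,h(v)+m-1$. In a linear-probing table, all cells are initially EMPTY, and no EMPTY cell precedes a stored key in its probe sequence. A table is *exact* if:

- every cell holds an untagged key or a *blank* symbol, and no key is ever in two cells;
- only insert($v$) stores $v$, and only delete($v$) erases it;
- the operations can be linearized at points in their intervals so that the dictionary always equals the set of stored keys.

## 4 The Hash Table Construction

### 4.1 High-Level Overview

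An insert writes its key once, by an SC that we call its *commit*. In the race described in Section 1, a cell is reused while an insert that has already passed it can still commit. We prevent this by delaying reuse.

**Blank symbols.** A delete replaces its key by FRESH, a tombstone that cannot yet receive a key. The other four blanks are called *settled*. Of these, EMPTY and TOMB are *idle*, and EMPTY\* and TOMB\* are *armed*. Both EMPTY and EMPTY\* are called *empty*, and they end a search. A cell changes only as follows:

$$\mathsf{EMPTY}\rightleftarrows\mathsf{EMPTY}^*\to\text{key}\to\mathsf{FRESH}\to\mathsf{TOMB}\rightleftarrows\mathsf{TOMB}^*\to\text{key}.$$

An armed cell warns that someone may be about to commit there. It names neither a key nor a process, and any insert may use it.

**Settling a tombstone.** A FRESH cell becomes TOMB only after a process has checked that the next settled cell, if there is one, is idle. If that cell is armed, the process first disarms it, which cancels all reservations on it. As a result, no cell can be refilled behind an insert that is going to commit.

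**Avoiding livelock.** One process might keep arming a cell while another keeps disarming it. To prevent this, a process that wants to use a settled cell first inspects the nearest blank before it. If that blank is FRESH, the process works on settling it, even if it precedes the process's own hash location. Settling involves no key, so this help needs no announcement.

### 4.2 Detailed Description

```
lookup(v):
 1  for each cell i of v's probe sequence:
 2      y ← table[i]
 3      if y = v: return true
 4      if y is empty: break
 5  return false

delete(v):
 6  for each cell i of v's probe sequence:
 7      y ← LL(table[i])
 8      if y = v: return SC(table[i], FRESH)                   // removal
 9      if y is empty: break
10  return false

insert(v):
11  loop:                                                      // one attempt
12      if lookup(v): return false
13      read v's probe sequence until a blank cell j is found
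14      if there is none: return ABORT
15      read j, j+1, ..., j+m−1 until a settled cell k is found
16      if there is none: settle(j); continue
17      y ← LL(table[k])
18      if y is not settled: continue
19      read k−1, k−2, ..., k−m+1 until a blank cell i is found
20      if one was found and it was FRESH:
21          if y is armed: SC(table[k], idle form of y)        // disarming
22          else: settle(i)
23      else if y is idle: SC(table[k], armed form of y)       // arming
24      else if validate(v,k) and SC(table[k], v): return true // commit

validate(v,k):
25  if lookup(v): return false
26  do twice:
27      for each cell i before k in v's probe sequence, last to first:
28          if table[i] is blank or v: return false
29  return true

settle(i):
30  if LL(table[i]) ≠ FRESH: return
31  read i+1, i+2, ..., i+m−1 until a settled cell is found
32  if none was found, or it was idle: SC(table[i], TOMB)      // settling
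```

The words *removal*, *disarming*, *arming*, *commit* and *settling* refer to successful SCs. An *update* is a commit or a removal. An *attempt* is one iteration of the loop in line 11.

Line 22 abandons the reservation made in line 17, so the code is properly paired. The second pass in line 26 is needed only for the running time.

## 5 Correctness Proof

### 5.1 Basic Properties

A cell that has held a key is never empty again, and a commit is preceded by reading keys in all earlier cells of the probe sequence. Hence no empty cell precedes a stored key. The next lemma is the main invariant.

**Lemma 5.** *Suppose that $p$ commits $v$ to cell $k$, and let $i$ precede $k$ in the probe sequence of $v$. From $p$'s read of $i$ in the first pass of its final validation until the commit, cell $i$ is never settled. In particular, it receives no new key.*

*Proof.* Cell $k$ is armed from $p$'s LL until the commit. We use induction on $i$, in the order in which $p$ reads the cells.

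Cell $i$ holds a key when $p$ reads it. To become settled, it must become FRESH and then be settled by some process $q$. The cell is FRESH from $q$'s LL to $q$'s SC, so $q$'s scan in line 31 takes place after $p$'s read of $i$. Suppose that it also takes place before the commit. By induction, it finds no settled cell strictly between $i$ and $k$. It therefore reaches $k$ and finds it armed, so $q$ does not perform the SC. ∎

The *checkpoint* of a commit is the moment at which the first pass of its validation ends.

**Lemma 6.** *Suppose that $p$ commits $v$ to cell $k$.*

*(a) At the checkpoint, every cell before $k$ in the probe sequence of $v$ holds a key other than $v$.*

*(b) From the checkpoint until just before the commit, no cell holds $v$.*

*Proof.* (a) Both passes read a key other than $v$ in the cell. By Lemma 5, it receives no new key between the two reads, so it holds the same key throughout.

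(b) Suppose that a cell $\ell\ne k$ holds $v$ at such a moment, and let $q$ be the process that committed this copy.

If $\ell$ precedes $k$, then $p$ read another key there in its first pass. By Lemma 5, the cell has received no key since, a contradiction.

If $k$ precedes $\ell$, then Lemma 5, applied to $q$, shows that $k$ is not settled when $q$ commits. Since $k$ is armed throughout $p$'s reservation, $q$ commits before $p$'s LL. So $\ell$ holds $v$ throughout $p$'s lookup in line 25. That lookup returns *true*, again a contradiction. ∎

### 5.2 Linearizability

**Lemma 7.** *The table is linearizable, exact and leak-free.*

*Proof.* By Lemma 6(b), a commit adds a key that is not stored. Hence no key is ever in two cells, and a removal erases the only copy of its key.

Linearize each operation that performs an update at that update. Linearize a lookup that returns *true*, or an insert that returns *false*, at the read that finds its key.

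Now consider a lookup($v$) or delete($v$) that returns *false*. Suppose that $v$ is stored throughout its interval. A step changes only one cell and $v$ is never duplicated, so $v$ stays in one cell. No empty cell precedes that cell, so the scan finds $v$. The SC of a delete then succeeds, because only a removal writes to a cell that holds a key. This contradicts the response. Thus $v$ is absent at some moment of the interval, and we linearize the operation there.

An aborting insert can be linearized anywhere in its interval. If it runs solo, the stored keys do not change during its interval, and line 13 has seen $m$ of them. ∎

### 5.3 Liveness

Lookups and deletes take at most $m+1$ steps. For inserts, we show that undisturbed attempts make progress, and that the number of successful SCs is controlled by the number of updates.

**Lemma 8.** *An attempt during which no other process performs a successful SC either returns or performs a successful SC.*

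*Proof.* Assume that the attempt passes line 14, so $v$ is absent and $j$ is its first blank cell. If no cell is settled, then $j$ is FRESH and line 16 settles it.

Otherwise, suppose first that line 19 finds a FRESH cell $i$. If $k$ is armed, it is disarmed. If $k$ is idle, then $i$ is settled, because $k$ is the first settled cell after it.

If line 19 finds no FRESH cell, then $k=j$, since all blanks from $j$ up to but excluding $k$ are FRESH. The attempt now either arms $k$ or passes validation and commits. ∎

**Lemma 9.** *There is an injection from disarmings to updates with the following property. A disarming of cell $k$ is mapped to an update of a cell $i$ at a moment when all cells strictly between $i$ and $k$ hold keys.*

*Proof.* Consider a disarming of $k$ and the last arming of $k$ before it. Let its *window* be the interval from the LL of that arming to the disarming. Cell $k$ is blank throughout the window, and different windows of $k$ are disjoint.

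The window contains two executions of line 19. First the arming process finds no FRESH cell, and later the disarming process finds one.

Let $i$ be the nearest cell before $k$ that is blank at some moment of the window. Both scans read $i$. If $i$ is not updated in the window, then it is blank throughout, and both scans stop there. The first sees it settled and the second sees it FRESH, which is impossible without an update.

Map the disarming to an update of $i$ in the window. At that moment $k$ is the first blank cell after $i$. So the update determines $k$, and hence the window. ∎

Every settling follows its own removal. Every arming, except possibly the last one at each cell, is followed by its own disarming or commit. Together with Lemma 9, this shows that an execution with $u$ updates has $O(u+m)$ successful SCs.

*Proof of Theorem 1.* By Lemma 7, only lock-freedom remains. Suppose that only finitely many operations return in some infinite execution. Then there are finitely many updates, and so finitely many successful SCs. Some insert makes infinitely many attempts, and one of them starts after the last successful SC. This contradicts Lemma 8. ∎

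### 5.4 Amortized Step Complexity

Let $K$ be the set of keys that appear in inserts, so $|K|<m$. The *reference table* is obtained by inserting the keys of $K$ sequentially, once each, with no deletions. Cutting it after every free cell partitions the cells into *clusters*. A cluster $C$ contains the hash locations of exactly $|C|-1$ keys of $K$. Let $C(v)$ be the cluster that contains $h(v)$.

**Lemma 10.** *A cell that is free in the reference table never receives a key.*

*Proof.* Fix a finite execution. For each commit of a key $v$ to a cell $k$, say that $v$ *occupies* $k$ from the checkpoint until that copy is removed, or until the execution ends. Occupations of the same cell are disjoint, because the cell is blank and unwritten from a checkpoint to its commit.

Occupations of the same key are also disjoint. Suppose that $p$ and $q$ commit $v$ to cells $k$ and $\ell$, where $k$ precedes $\ell$. By Lemma 6(a), cell $k$ holds another key at $q$'s checkpoint, so that checkpoint lies outside $p$'s occupation. Suppose that $p$'s checkpoint lies inside $q$'s occupation. By Lemma 6(b), $q$ has not yet committed. Lemma 5 then says that $k$ is not settled, although it is armed.

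By Lemma 6(a), the occupations thus form a sequential history in which each insertion puts an absent key in the first unoccupied cell of its probe sequence.

Say that a key *passes* cell $i$ if $i$ precedes the cell it occupies in its probe sequence. Let $Y_i$ be the largest number of keys that pass $i$ simultaneously in this history. Let $H_i$ be the number of keys of $K$ that hash to $i$.

When an inserted key passes $i$, another key occupies $i$. Every key that passes or occupies $i$ either hashes to $i$ or passes $i-1$. Hence
$$Y_i\le\max\{0,\;Y_{i-1}+H_i-1\}.$$

The number $Z_i$ of keys that pass $i$ in the reference table satisfies this recurrence with equality. Some $Y_i$ is zero, since otherwise summing the inequalities gives $|K|\ge m$. Induction around the table, starting at that cell, gives $Y_i\le Z_i$ for all $i$.

If $i$ is free in the reference table, then $Z_{i-1}+H_i=0$. So $Y_{i-1}+H_i=0$, and $i$ is never occupied. ∎

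The next estimate is standard. We include a proof because we need the second moment.

**Lemma 11.** *For every fixed key $v$, $\Pr[\,|C(v)|\ge\ell\,]=O(e^{-\ell/(8x^2)})$.*

*Proof.* Condition on $h(v)$ and let $\theta=1/(2x)$. Let $H'_i$ count the keys of $K\setminus\{v\}$ that hash to $i$, and put $X_i=H'_i-1+\theta$.

If $|C(v)|\ge\ell$, then the $X_i$ sum to at least $\theta\ell-2$ over $C(v)$. They therefore sum to at least $\theta\ell/2-1$ over some interval that starts at $h(v)$ or ends at $h(v)-1$.

This last event is monotone in the number of keys. Its probability is thus at most twice its probability when the $H'_i$ are independent Poisson variables with the same mean [14, Section 5.4]. That mean is at most $1-2\theta$, so in the Poisson model
$$\ln \mathbb E\,e^{\theta X_i}\le(1-2\theta)(\theta+\theta^2)-\theta+\theta^2\le0 .$$
The maximal inequality for nonnegative supermartingales bounds the probability in each of the two directions by $e^{-\theta(\theta\ell/2-1)}$. ∎

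*Proof of Theorem 2.* By Lemma 10, the last cell of every cluster is always empty. So no insert aborts, and a lookup or delete of $v$ takes at most $|C(v)|+1$ steps.

Fix a cluster $C$ to which $I\ge1$ inserts of the batch hash. Then $|C|\le I+1$. An attempt of one of these inserts takes $O(|C|)$ steps. It accesses only $C$ and, in line 19, possibly the last cell of the preceding cluster, which is always settled. Lemma 8 therefore holds for the attempt when only SCs in $C$ are counted.

There are at most $2I$ updates in $C$, and Lemma 9 maps disarmings in $C$ to updates in $C$. The count that follows Lemma 9 gives $O(I)$ successful SCs in $C$.

Every attempt other than the last of its operation contains one of these SCs in its interval. Each SC lies in at most $\min\{\kappa,c|C|\}$ attempts. So the $I$ inserts together take
$$O\bigl(I\cdot\min\{\kappa|C|,\;c|C|^2\}\bigr)$$
steps, under every schedule.

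Charge this cost equally to the $I$ inserts. The batch is fixed before $h$ is chosen, and Lemma 11 gives $\mathbb E|C(v)|=O(x^2)$ and $\mathbb E|C(v)|^2=O(x^4)$. The theorem follows. ∎

## 6 Lower Bounds and Their Tightness

### 6.1 Read-Modify-Write Primitives

An *in-place* table consists of $m$ cells and no other shared memory. Each cell value *holds* at most one key, and initially no cell holds a key. We require the following.

- **(A1)** A lookup($v$) returns *true* only if some cell holds $v$ during its interval.
- **(A2)** Only a step of insert($v$) can make a cell that does not hold $v$ hold $v$.
- **(A3)** If an execution begins with a sequential series of inserts, then a cell that holds a key $z$ at the end of the series keeps its value until another operation on $z$ is invoked.

Nothing else is assumed. For example, an insert of one key may finalize or evict tentative copies of another.

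The proof of Theorem 3 uses two pools of suspended inserts. One pool creates duplicates, which the algorithm must evict in order to keep its capacity. We suspend the evicting processes and collect them in the other pool. If this continues for long enough, that pool can erase a key that nobody has deleted.

**Setup.** Let $g=d+1$, $M=10g$, $r=M-d=9g+1$ and $W=s+20gt$. Assume for contradiction that $n>11MW$.

Insert $m-M$ keys sequentially and never operate on them again. None of these inserts aborts. Each of the keys is held in some cell, since otherwise a solo lookup would miss it by (A1) and (A2). Choose one such cell per key, and call the other $M$ cells *live*.

All further operations use a set $R$ of $20g$ new keys, which exists since $U\ge2m$. By (A2) and (A3), only live cells change, and each takes at most $W$ values. An *entry* is a pair $(i,a)$ consisting of a live cell and one of its values, so there are at most $MW$ entries. A solo insert may abort only if the dictionary contains at least $r$ keys of $R$.

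**Pools.** We run every lookup and delete solo to completion. An insert also runs alone, but we may *suspend* it just before a step that would change a cell $i$ from $a$ to $a'$. We label it with the edge $(i,a)\to(i,a')$.

A *pool* of suspended inserts is thus a directed graph on entries. Whenever cell $i$ holds $a$, we can *replay* a simple path that starts at $(i,a)$ by letting each of its processes take one step. This is the only place where we use the assumption on the primitives, and it fails for LL/SC.

We maintain two pools, $P$ and $Q$, and use them to classify entries.

- An entry is *firm for* $v\in R$ if every entry reachable from it in $P$, including itself, holds $v$.
- For an entry $e$, let $N(e)$ be the set of keys $v$ such that an entry firm for $v$ is reachable from $e$ in $Q$, possibly by the empty path.
- An entry $e$ is *rich* if $|N(e)|\ge10$.

Each insert is run under one of two rules, which say when to suspend it before a move $e\to e'$.

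- **Rule P.** If $e$ is firm for some key and $e'$ is not firm for that key, suspend the insert and add it to $P$.
- **Rule Q.** If $e$ is not rich and $N(e')\not\subseteq N(e)$, suspend the insert and add it to $Q$.

The pool $P$ only grows, and each addition makes a firm entry non-firm for good. Hence $|P|\le MW$.

We empty $Q$ whenever $P$ changes. While $P$ is fixed, the sets $N(e)$ only grow, and each addition to $Q$ enlarges a set of size below 10. Hence $|Q|\le10MW$. Since $n>11MW$, an idle process is always available.

**Lemma 12.** *Consider a point of the construction at which no delete is pending, and the inserts that have run solo to completion since the last delete.*

*(a) If one of them is an insert($v$) that did not abort, then the current entry of some live cell is firm for $v$.*

*(b) If they involve $r$ distinct keys of $R$, then the live cells hold at least $r$ distinct keys of $R$.*

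*Proof.* (a) Suppose not. In every cell that holds $v$, replay a path of $P$ to a value that does not hold $v$. A solo lookup($v$) now returns *false*, by (A1) and (A2). But $v$ is present after the insert in every linearization, and no delete can follow that insert. This is a contradiction.

(b) Extend the execution by solo lookups of all keys in $R$, and take a linearization that witnesses the leak bound. If none of the inserts aborted, their $r$ keys are present. If one aborted, then $r$ keys of $R$ were present at that point. No delete follows, so in both cases $r$ lookups return *true*. By (A1) and (A2), their keys were held in cells before the extension. ∎

The extensions in this proof are hypothetical and are not part of the execution that we construct.

**Lemma 13.** *Suppose that $Q$ is empty and all processes outside $P$ are idle. Without running or changing $P$, we can reach a configuration with $g$ disjoint pairs of live cells such that the entries of the two cells in each pair are firm for a common key.*

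*Proof.* We repeat the following *trial*. Delete all keys of $R$, and let $N_i$ be the set $N(e)$ for the resulting entry $e$ of cell $i$. Take a maximal family of disjoint pairs $\{i,j\}$ with $N_i\cap N_j\ne\emptyset$. If it has at least $g$ pairs, replay paths of $Q$ in the cells of $g$ of them, and we are done.

Otherwise, let $D$ be the union of the pairs, so $|D|\le2g-2$. The sets $N_i$ for $i\notin D$ are pairwise disjoint subsets of $R$. Hence at most $2g$ cells outside $D$ have a rich entry.

Assign each key of $R$ to the cell $i\notin D$ whose set $N_i$ contains it, or to an arbitrary live cell if there is none. There are $20g$ keys and $10g$ cells, so some $5g$ cells receive at least $10g\ge r$ keys. Let $S$ consist of $r$ of these keys.

Call cell $i$ *eligible* if its entry is rich or $N_i\cap S\neq\emptyset$. The number of eligible cells is at most
$$(2g-2)+2g+5g<r .$$

Insert the keys of $S$ one at a time under Rule Q, ending the trial at the first suspension or abort. We claim that one of the two occurs.

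Suppose not. By Lemma 12(a), there are $r$ distinct cells that end in entries firm for keys of $S$. Each such entry $e$ has the property that it is rich or $N(e)$ meets $S$. Since Rule Q was never triggered, this property passes backwards along every move of the cell. So all $r$ cells were eligible, a contradiction.

It remains to show that the trials cannot continue forever. At most $10MW$ of them end in a suspension.

To count the aborts, take any finite prefix and a linearization that witnesses the leak bound. At an abort, the dictionary has $r$ keys of $R$, of which the trial itself inserted at most $r-1$. The trial began by deleting all of $R$, so a suspended insert is linearized between its first delete and the abort. Different trials account for different suspended inserts, of which there are at most $11MW$. ∎

*Proof of Theorem 3.* Start with both pools empty and apply Lemma 13. Then insert $r$ distinct keys of $R$, one at a time, under Rule P, stopping at the first suspension.

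Suppose that no insert is suspended. Then the $2g$ paired cells remain firm for their at most $g$ keys. The live cells thus hold at most $M-g<r$ distinct keys of $R$, contradicting Lemma 12(b). So an insert is suspended and $P$ grows.

Now run the processes of $Q$ to completion, one at a time, including those used in replays. Empty $Q$ and repeat. Since $P$ grows in every repetition, we contradict $|P|\le MW$. Therefore $n\le11MW=110g(s+20gt)$. ∎

Known simulations of LL/SC give CAS versions of our table. They need to be applied only to blank cells.

**Proposition 14.** *From reads and CAS, there is an exact, leak-free, in-place table that is obstruction-free with $5(n+1)$ blank symbols, and one that is lock-free with $5\cdot2^n$ blank symbols.*

*Proof.* A delete scans with reads and applies CAS from $v$ to FRESH. Lemma 7 is unaffected, because a failure means that $v$ was removed during the operation.

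For the first table, attach a process identifier or "none" to each blank, in the manner of [12]. An LL of a blank cell by $p$ installs the identifier $p$ with a CAS loop. The matching SC is a CAS that expects this value and writes either a key or a blank marked "none". Only $p$ installs $p$, so an SC succeeds only if the cell is unchanged since the LL. This is all that Lemmas 5, 6 and 9 use. A process that runs alone from its LL to its SC does not fail, so Lemmas 8 and 9 give obstruction-freedom.

For the second table, attach a set of processes to each blank, as in [10]. An LL adds the caller to the set. An SC retries its CAS for as long as the caller is in the set, and it clears the set when it succeeds. This implements LL/SC on blank cells. Between successful SCs the sets only grow, so the proof of Theorem 1 applies. ∎

### 6.2 The Minimum Number of Blank Symbols

*Proof of Theorem 4.*

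**Two symbols do not suffice.** Since $U\ge m^2$, some $m$ keys share a hash location. Fill the table with them, and then delete the keys in the first two cells of their probe sequence. We never operate on the remaining keys, so they stay in place, and the two vacated cells can never be EMPTY. Whenever such a cell is blank, it must therefore hold the one other symbol, TOMB.

Let $v$ be an absent key. We schedule three processes $p$, $q$ and $q'$.

1. Running alone, an insert($v$) by $q$ would store $v$ in one of the two cells. Call that cell $A$ and the other $B$. Pause $q$ just before the LL matching the SC that stores $v$. The two cells still hold (TOMB, TOMB).
2. Let $p$ insert two other keys, which fill $A$ and $B$, and then delete the one in $B$. The cells now hold ($u$, TOMB) for some key $u$.
3. Let $q'$ run delete($u$) alone. Pause it just before the LL matching the SC that erases $u$.
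4. Let $p$ run insert($v$) alone. It must store $v$ in $B$. Pause it just before that SC.
5. Resume $q'$ through its SC. The table has the contents it had when $q'$ was paused, so $q'$ performs its LL, some reads, and a successful SC on $A$. The cells hold (TOMB, TOMB).
6. Resume $q$ through its SC. For the same reason, it stores $v$ in $A$.

By proper pairing, steps 5 and 6 do not write to $B$. So $p$'s SC succeeds and $v$ is stored twice, contradicting exactness.

**Three symbols suffice.** Use EMPTY, TOMB and OPEN. Lookups and deletes are as in Section 4.2, except that they stop only at EMPTY and a removal writes TOMB. A *scan* reads the probe sequence up to and including the first EMPTY cell, or all of it if there is none. An insert($v$) repeats the following attempt.

1. Scan. Return *false* if $v$ was seen, and ABORT if no blank was seen.
2. If no OPEN cell was seen, LL the first blank cell seen. If it holds EMPTY or TOMB, SC OPEN into it. End the attempt.
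3. Otherwise, let $k$ be the highest OPEN cell seen. Cells are ranked by probe order if the scan met EMPTY, and by index if it did not. LL each other OPEN cell seen, and if it is still OPEN, SC TOMB into it.
4. LL cell $k$. If it is OPEN, scan again. If this scan sees neither $v$ nor another OPEN cell, SC $v$ into $k$ and return *true* on success.

EMPTY is never written. Hence, from the first scan of a committing attempt onwards, no EMPTY cell precedes its target.

Suppose that $p$ commits $v$ to $k$ while a cell $\ell\neq k$ holds a copy of $v$ committed by $q$. If $q$'s LL in step 4 comes first, then $\ell$ holds OPEN or $v$ throughout $p$'s second scan, which stops $p$. If $p$'s LL comes first, then $k$ is OPEN throughout $q$'s second scan, which stops $q$. So there are no duplicates, and the proof of Lemma 7 applies.

For lock-freedom, suppose that only finitely many operations return in an infinite execution. Eventually the stored keys and the set of EMPTY cells stop changing, and only inserts that run forever take steps. Cut the table after each EMPTY cell, and consider a piece in which such an insert works. (If there is no EMPTY cell, the piece is the whole table.) The inserts in this piece agree on the ranking, and each scans an upward-closed set of its cells.

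During each attempt, some scanned cell is OPEN. Either step 1 sees one, or the cell chosen in step 2 is opened by this process or by another. Let $k$ be the highest cell of the piece that is OPEN in infinitely many configurations.

Eventually no higher cell is OPEN, so nobody closes $k$, and it remains OPEN and unwritten. Every insert in the piece scans $k$, so from some point on no cell of the piece is opened. In a later attempt, step 3 leaves $k$ as the only OPEN cell among those scanned, and step 4 succeeds. This is a contradiction. ∎

## 7 Summary and Discussion

With one LL/SC reservation per process, tombstone reuse needs neither tentative copies nor tags, because all the coordination fits in the vacant cells. With read-modify-write primitives, an in-place table must either have $\Omega(n)$ metadata values or allow stalled processes to reduce its capacity.

The results have three limitations.

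- Our inserts perform whole scans between an LL and its SC. The model permits this, but processors whose SC can fail spuriously need not preserve the progress guarantee.
- As in [5], a used cell never becomes empty again. Theorem 2 therefore depends on all the keys ever inserted.
- Theorem 3 bounds the number of metadata values rather than the total width of a cell. When $U$ is much larger than $n$, the $O(n)$ blanks of Proposition 14 can be taken from the key space.

Two gaps remain for CAS. We do not know whether the $\Omega(\sqrt n)$ leak for constant metadata can be raised to $\Omega(n)$. For exact, leak-free tables that are lock-free, the optimal number of blank symbols lies between $\Omega(n)$ and $O(2^n)$.
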